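# *Aggregation of objectives in multiobjective programming and Tverberg theorems below the Birch bound*

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the objectives of a program with $n$ variables can be collected into $r$ disjoint groups whose weighted sums have a common minimizer, so that a minimal solution becomes a minimum. The question leads to the topological Tverberg problem. We prove that, if $r+1$ is a prime power or $2r+1$ is prime, every continuous map from a simplex with $r(n+1)-1$ vertices into $\mathbb R^n$, $n\geqslant1$, identifies points of $r$ pairwise disjoint faces. This disproves a conjecture of Blagojević, Frick and Ziegler for infinitely many $r$, including all $r\leqslant33$ that are not prime powers. For continuous convex objectives on a compact convex set, $r(n+1)-1$ objectives suffice for every $r$. We also prove the transversal statement of Tverberg and Vrećica for arbitrary numbers of parts, at the cost of $n$ additional points in each set, where $n$ is the codimension.

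2020 Math. Subject Class.: 90C29, 52A35, 55M20.
Key words: Proper optimum. Ideal point. Positive operator. Topological Tverberg problem. Fixed point. Transversal.

## 1. INTRODUCTION

This paper is concerned with the multiobjective program

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}$$

where $D\subset\mathbb R^n$ is compact and $f=(f_1,\dots,f_p)$ is continuous. Its solutions are usually only minimal, while duality theories such as [21] need a minimum. In [2], Balbás, Jiménez Guerra and Núñez study the positive operators $T$ for which a solution is a minimum of $Tf$, and ask about their existence and the size of their kernels. We consider this question for the operators that *aggregate* the objectives. These form $r$ new criteria as weighted sums of disjoint groups of objectives, so that no objective is counted twice. How many objectives guarantee that some aggregation into $r$ criteria has a minimum?

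If each weighted sum has a unique minimizer, the minimizer is a continuous function on the simplex of weights. We are then looking for points of $r$ disjoint faces with the same image. Let $t(r,n)$ be the least number of vertices that forces such points for every continuous map into $\mathbb R^n$. For affine maps the corresponding number is $(r-1)(n+1)+1$ (see [14], and [6] for the plane), and $t(r,n)$ has this same value when $r$ is a prime power ([5], [12], [16]). For other $r$ and large $n$ it is greater ([7], [10]), and in [1] it is proved that

$$t(r,n)\geqslant r(n+1)-r\left\lceil\frac{n+2}{r+1}\right\rceil .$$

Blagojević, Frick and Ziegler ([7], Conjecture 5.5; see also [1], Remark 2) conjectured that the exact value is the *Birch bound*:

$$t(r,n)=r(n+1)\quad\text{if } r \text{ is not a prime power and } n>r. \tag{C}$$

In [8], Section 3, Frick and Soberón prove $t(r,n)\leqslant r(n+1)$ when $r+1$ is a prime power or $2r+1$ is prime, and they leave open the optimality of this bound. Their preprint also claims the inequality for all $r$; we do not use that claim.

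Theorem 3 shows that $t(r,n)\leqslant r(n+1)-1$ in both of those cases. Hence (C) is false, already for $r=6$. The new step is to merge two groups into one.

For convex programs, Theorem 8 gives the same bound with no condition on $r$. It follows from Theorem 7, an extension of Brouwer's theorem to several maps. The same method gives Theorem 10, on common transversals. The bound $r(n+1)-1$ is exact for $n=1$. We do not claim that it is optimal for $n\geqslant2$.

## 2. PRELIMINARIES AND NOTATIONS

Let $n\geqslant1$, let $D\subset\mathbb R^n$ be nonempty and compact, let $f:D\longrightarrow\mathbb R^p$ be continuous, and consider the program

$$\left.\begin{array}{c}\operatorname{Min} f(x)\\ x\in D\end{array}\right\}\quad(1).$$

All orders are coordinatewise. A point $x_0\in D$ is an *optimum* if $f(x)\leqslant f(x_0)$ implies $f(x)=f(x_0)$. As in [2], it is a *proper $(T,\mathbb R^r)$–optimum* if $T:\mathbb R^p\longrightarrow\mathbb R^r$ is linear and onto, maps $\mathbb R^p_+-\{0\}$ into $\mathbb R^r_+-\{0\}$, and $Tf(x_0)\leqslant Tf(x)$ for every $x\in D$.

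For $\mu\in\mathbb R^p_+$ we write $|\mu|$ for the sum of its coordinates, while $\|\cdot\|$ is a Euclidean norm. The elements of $\Delta_p=\{\lambda\in\mathbb R^p_+:|\lambda|=1\}$ are called *weights*; this simplex has $p$ vertices. Vectors are *disjoint* if their supports are pairwise disjoint.

### Definition 1

A point $x_0\in D$ is an *aggregated minimum of rank $r$* of (1) if there are disjoint weights $\lambda^1,\dots,\lambda^r$ such that

$$\langle\lambda^j,f(x_0)\rangle\leqslant\langle\lambda^j,f(x)\rangle\qquad(x\in D,\ j=1,\dots,r).$$

### Definition 2

An *$r$–fold coincidence* of a map $S:\Delta_p\longrightarrow\mathbb R^n$ is a family of $r$ disjoint weights with the same image. We denote by $t(r,n)$ the least $p$ for which every continuous $S$ has one.

If $V$ is a Euclidean space and $G$ is a finite set, $V^G_0$ denotes the quotient of $V^G$ by the constant families, with its Euclidean norm. The class of $(v_g)_{g\in G}$ is written $[v_g]_g$.

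The join of two complexes is denoted by $*$. The join of a $k$–connected and an $l$–connected finite complex is $(k+l+2)$–connected, where $(-1)$–connected means nonempty (see [11]). In particular, a join of $p$ nonempty finite sets is $(p-2)$–connected. We use the following form of the Borsuk–Ulam theorem ([12], [16]).

**(BU)** *Let $G=(\mathbb Z/\ell)^a$ with $\ell$ prime, let $E$ be a real representation of $G$ of dimension $N$ without nonzero fixed vectors, and let $X$ be an $(N-1)$–connected finite free $G$–complex. Then every continuous equivariant map $X\longrightarrow E$ has a zero.*

## 3. COINCIDENCES OF CONTINUOUS MAPS

### Theorem 3

*Let $r\geqslant2$ and $n\geqslant1$. If $r+1$ is a prime power or $2r+1$ is prime, then*

$$t(r,n)\leqslant r(n+1)-1 .$$

### Proof

Put $p=r(n+1)-1$ and suppose that a continuous map $S:\Delta_p\longrightarrow\mathbb R^n$ has no $r$–fold coincidence. Define the continuous map $F:\mathbb R^p_+\longrightarrow\mathbb R\times\mathbb R^n$ by

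$$F(0)=0,\qquad F(\mu)=|\mu|\,\bigl(1,S(\mu/|\mu|)\bigr)\quad(\mu\neq0).$$

Our assumption means that

$$\text{if $r$ disjoint vectors have the same image under $F$, that image is } 0. \tag{3.1}$$

We choose a group $G$, and a graph $\Sigma$ with vertex set $G$, as follows.

* **Case I:** $r+1=\ell^a$ with $\ell$ prime. Then $G=(\mathbb Z/\ell)^a$ and $\Sigma$ has no edges.
* **Case II:** $2r+1$ is prime. Then $G=\mathbb Z/(2r+1)$ and $\Sigma$ is the polygon with edges $\{g,g+1\}$.

A subset of $G$ is *independent* if it contains no edge of $\Sigma$. Let $K$ be the join of $p$ copies of $\Sigma$, and for $U\subset G$ let $\Delta_U$ be the simplex with vertex set $U$. The points of $K*\Delta_G$ are the pairs $(\mu,s)$, with $\mu=(\mu_g)_{g\in G}$, $\mu_g\in\mathbb R^p_+$ and $s\in\mathbb R_+^G$, such that

$$\sum_{g\in G}\bigl(|\mu_g|+s_g\bigr)=1 \tag{3.2}$$

and $\mu_g,\mu_h$ are disjoint whenever $g,h$ are distinct and not adjacent in $\Sigma$.

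The group acts on $E=(\mathbb R\times\mathbb R^n)^G_0$ by translation of the indices, without nonzero fixed vectors. With $e=(1,0)\in\mathbb R\times\mathbb R^n$, consider the equivariant map

$$\Psi:K*\Delta_G\longrightarrow E,\qquad\Psi(\mu,s)=\bigl[F(\mu_g)+s_g\,e\bigr]_g .$$

Let $B\subset\Delta_G$ be the complex of those subsets of $G$ whose complement contains an independent set of $r$ elements. Then $\Psi$ has no zero on $K*B$. Indeed, at such a zero all the vectors $F(\mu_g)+s_ge$ would be equal, and $s$ would vanish on an independent set of $r$ elements. By (3.1) the common value would be $0$, contrary to (3.2).

We now show that certain cells can be added to $B$.

**Claim.** *Let $U\subset G$ contain two distinct elements $i,j$, and assume the following.*

*(a) There is a set $J\subset G-U$ of $r-1$ elements such that $J\cup\{i\}$ and $J\cup\{j\}$ are independent.*

*(b) For each $k\in U-\{i,j\}$ there is an independent set $I_k$ of $r$ elements with $I_k\cap U=\{k\}$.*

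*Then $\partial\Delta_U\subset B$, and the restriction of $\Psi$ to $K*\partial\Delta_U$ has a continuous extension to $K*\Delta_U$ without zeros.*

The inclusion is immediate from (a) and (b). For $0\leqslant\tau\leqslant\frac12$ put

$$\mu^\tau_i=(1-\tau)\mu_i+\tau\mu_j,\qquad\mu^\tau_j=\tau\mu_i+(1-\tau)\mu_j,\qquad\mu^\tau_g=\mu_g\quad(g\neq i,j),$$

and let $\Psi_\tau(\mu,s)=[F(\mu^\tau_g)+s_ge]_g$. The identity (3.2) remains true for $\mu^\tau$.

At a point of $K*\partial\Delta_U$, the vector $s$ vanishes outside $U$ and at some $k\in U$. If $k\in\{i,j\}$, the $r$ vectors $\mu^\tau_g$, $g\in J\cup\{k\}$, are disjoint, because both $\mu_i$ and $\mu_j$ are disjoint from every $\mu_g$ with $g\in J$. Otherwise the $r$ vectors $\mu_g^\tau=\mu_g$, $g\in I_k$, are disjoint. In both cases $s$ vanishes at these $r$ indices, so (3.1) and (3.2) give $\Psi_\tau(\mu,s)\neq0$.

Since $\mu_i^{1/2}=\mu_j^{1/2}$, the map $\Psi_{1/2}$ takes its values in the subspace of $E$ where the $\mathbb R^n$–components with indices $i$ and $j$ agree. This subspace is proper because $n\geqslant1$. The straight homotopy from $\Psi_{1/2}$ to a fixed vector outside it therefore avoids $0$. Thus

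$$\Psi:K*\partial\Delta_U\longrightarrow E-\{0\}$$

is null-homotopic. As $K*\Delta_U$ is the cone over $K*\partial\Delta_U$, the claim follows.

*Case I.* Here $B$ is the discrete set $G$. The claim applies to every pair $U=\{i,j\}$, with $J=G-U$. Let $B'$ be obtained from $B$ by attaching a separate edge for each *ordered* pair of distinct elements. The group permutes these edges freely. We apply the claim to one edge in each orbit and translate the extensions. This gives an equivariant map $K*B'\longrightarrow E$ without zeros.

The complex $K$ is $(p-2)$–connected and $B'$ is connected, so $K*B'$ is $p$–connected. The action on it is free, and $\dim E=r(n+1)=p+1$. This contradicts (BU).

*Case II.* The claim applies to $U=\{0,1,2\}$, with

$$i=0,\qquad j=1,\qquad J=\{3,5,\dots,2r-1\},\qquad I_2=\{2,4,\dots,2r\}.$$

Let $B'$ be obtained from $B$ by attaching the $2r+1$ triangles $\{g,g+1,g+2\}$. They are permuted freely, so we again obtain an equivariant map $K*B'\longrightarrow E$ without zeros.

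We check that $B'$ is simply connected. Each set $\{g,g+2,\dots,g+2r\}$ is a face of $B$, since its complement $\{g+1,g+3,\dots,g+2r-1\}$ is independent. Hence $B$ contains the polygon $P$ with edges $\{g,g+2\}$, which passes through all the vertices. Every edge of $B$ has the form $\{g,g+2k\}$ with $1\leqslant k\leqslant r$. Inside the face just described it is homotopic, with fixed ends, to the path $g,g+2,\dots,g+2k$ in $P$. So the loop $P$ generates the fundamental group of $B$.

In $G$ we have $1=2+2r$ and $0=1+2r$. Consequently the loop $0\to2\to1\to0$ is homotopic to a path of $1+r+r$ forward steps along $P$, that is, to $P$ traversed once. This loop bounds a triangle in $B'$. Hence $B'$ is simply connected.

Now $K$ is a sphere of dimension $2p-1$, so $K*B'$ is $(2p+1)$–connected. The action is free because $G$ has prime order and preserves no face. Finally, $\dim E=2r(n+1)=2p+2$. This contradicts (BU) again.

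**Remark 4**

The integers $2\leqslant r\leqslant33$ that are not prime powers are $6,10,12,15,18,22,24,26,28,30$, which fall under Case I, and $14,20,21,33$, which fall under Case II. For all of them, (C) fails in every dimension $n>r$. It also fails for $r=\ell-1$ whenever $\ell\equiv1\pmod 6$ is prime, and there are infinitely many such primes. For example, $t(6,n)\leqslant6n+5$, whereas (C) predicts $6n+6$. The first case of (C) that Theorem 3 does not decide is $r=34$.

The joins of polygons go back to [17]. The variable $s$ plays the part of the auxiliary vertex in [8]. The cells supplied by the claim are what saves the additional vertex.

## 4. AGGREGATED MINIMUMS AND TRANSVERSALS

The arguments for general $r$ use no group action. Let $K=C_1*\dots*C_p$ be a join of nonempty finite sets. A map $\pi$ from $K$ into a Euclidean space will be called *$N$–admissible* if it is affine on each face, takes its values in a linear subspace of dimension $N$, and satisfies $0\in\operatorname{conv}\pi(C_i)$ for every $i$.

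Connectedness results related to the next lemma are due to Wdowinski [18]. We need a relative statement, and we prove it with the nearest point argument of Bárány [3].

### Lemma 5

*Let $\pi$ be $N$–admissible, let $p\geqslant N+2$, and put $K_\varepsilon=\{\mu\in K:\|\pi(\mu)\|<\varepsilon\}$. For $0<\varepsilon<\varepsilon'$, the pair $(K_{\varepsilon'},K_\varepsilon)$ is $(p-N-1)$–connected and the space $K_\varepsilon$ is $(p-N-2)$–connected.*

### Proof

Let $P_\varepsilon$ be the set of faces that meet $K_\varepsilon$, ordered by inclusion, and define $P_{\varepsilon'}$ similarly. Choose a point in the relative interior of each face, lying in $K_\varepsilon$ when the face belongs to $P_\varepsilon$, and in $K_{\varepsilon'}$ when it belongs to $P_{\varepsilon'}$. Form the barycentric subdivision with these points as centres. By convexity, the order complex $|P_\varepsilon|$ lies in $K_\varepsilon$.

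Given $\mu\in K_\varepsilon$, delete its barycentric coordinates that correspond to faces outside $P_\varepsilon$, and normalize the rest. This is possible because the smallest face containing $\mu$ belongs to $P_\varepsilon$. The segment from $\mu$ to the resulting point stays in that face, and hence in $K_\varepsilon$. So $|P_\varepsilon|$ is a deformation retract of $K_\varepsilon$. The same holds for $\varepsilon'$, and it suffices to study the pair $(|P_{\varepsilon'}|,|P_\varepsilon|)$.

Decrease $\varepsilon$ and $\varepsilon'$ slightly, and then perturb the images of the vertices inside the given subspace, which we identify with $\mathbb R^N$. Without changing $P_\varepsilon$ or $P_{\varepsilon'}$, we can arrange that any $N+1$ of these images are affinely independent, and that each $\operatorname{conv}\pi(C_i)$ contains a point of norm less than $\varepsilon$.

Let $y(\sigma)$ be the point of $\pi(\sigma)$ nearest to $0$. Divide the faces of $P_{\varepsilon'}-P_\varepsilon$ into classes according to $y(\sigma)$. We add the classes to $P_\varepsilon$ in order of nondecreasing $\|y(\sigma)\|$, and the faces of each class in order of nondecreasing dimension. Each new face attaches a cone over its link, which is the order complex of the faces already present and comparable with it.

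Fix a class with nearest point $y$, so that $\|y\|\geqslant\varepsilon$. Let $V$ be the set of vertices $c$ with $\langle\pi(c),y\rangle<\|y\|^2$. Every $C_i$ meets $V$. The hyperplane $\langle\,\cdot\,,y\rangle=\|y\|^2$ contains the images of at most $N$ vertices, and these are affinely independent. Hence the class has a least face $\sigma_0$, with at most $N$ vertices.

When $\sigma_0$ is added, none of its proper faces is present. A face $\tau\supset\sigma_0$ is present exactly when it meets $V$. The order preserving map

$$\tau\longmapsto\sigma_0\cup(\tau\cap V)\subset\tau$$

shows that the link is homotopy equivalent to the join of the sets $C_i\cap V$ with $C_i\cap\sigma_0=\emptyset$. There are at least $p-N$ of them, so the link is $(p-N-2)$–connected. In particular it is nonempty, which shows that the process cannot start from $P_\varepsilon=\emptyset$.

When another face $\sigma$ of the class is added, every subface already present has nearest point $y$, and so contains $\sigma_0$. The link is then a cone with apex $\sigma_0$.

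Thus we only attach cones over $(p-N-2)$–connected subcomplexes, and the first assertion follows. For the second, take $\varepsilon'$ so large that $K_{\varepsilon'}=K$, which is $(p-2)$–connected.

### Lemma 6

*Let $p\geqslant N+2$ and let $A$ be a finite simplicial complex of dimension $h\leqslant p-N-1$. Let $(\pi_z)_{z\in A}$ be $N$–admissible maps on $K$, with $\pi_z(\mu)$ continuous in $(z,\mu)$. Then for every $\delta>0$ there is a continuous map $\gamma:A\longrightarrow K$ such that $\|\pi_z(\gamma(z))\|<\delta$ for all $z\in A$.*

### Proof

Put $\theta=\delta/(2h+1)$. Subdivide $A$ so that $\|\pi_z-\pi_{z'}\|<\theta$ on $K$ whenever $z,z'$ lie in one simplex. We define $\gamma$ on the $j$–skeleton, by induction on $j$, so that $\|\pi_z(\gamma(z))\|<(2j+1)\theta$ there. Lemma 5 allows this for $j=0$.

Let $\sigma$ be a $j$–simplex with $j\geqslant1$, and fix $z_0\in\sigma$. The set $\{\mu:\|\pi_{z_0}(\mu)\|<2j\theta\}$ contains $\gamma(\partial\sigma)$, and it is $(j-1)$–connected by Lemma 5. We extend $\gamma$ to $\sigma$ with values in this set, and the required inequality follows.

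### Theorem 7

*Let $r\geqslant2$, $n\geqslant1$ and $p=r(n+1)-1$. Let $D\subset\mathbb R^n$ be nonempty, compact and convex, and let $a_1,\dots,a_p:D\longrightarrow D$ be continuous. Then there are $x\in D$ and disjoint weights $\lambda^1,\dots,\lambda^r$ such that*

$$x=\sum_{i=1}^p\lambda^j_i\,a_i(x)\qquad(j=1,\dots,r).$$

### Proof

If $n=1$, take a fixed point $x$ of the median of the $2r-1$ functions $a_i$. Leave the middle value alone and pair each of the first $r-1$ values with one of the last $r-1$. From now on let $n\geqslant2$.

Take a cube $Q$ containing $D$ in its interior, and extend the $a_i$ to $Q$ by composing with the metric projection onto $D$. Let $K$ be the join of $p$ copies of a set of $r$ elements. Its points are the families $\mu=(\mu_1,\dots,\mu_r)$ of disjoint vectors of $\mathbb R_+^p$ with $\sum_j|\mu_j|=1$. Using the linearization of [13] and [4], put for $x\in Q$

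$$\pi_x(\mu)=\Bigl[\Bigl(|\mu_j|,\ \sum_i\mu_{ji}\,a_i(x)\Bigr)\Bigr]_j,\qquad u_x(\mu)=x-\sum_{j,i}\mu_{ji}\,a_i(x). \tag{7.1}$$

The images under $\pi_x$ of the $r$ vertices of each copy add up to $0$. So $\pi_x$ is $N$–admissible with $N=(r-1)(n+1)$, and $p-N=n$.

If $\pi_x(\mu)=0$ and $u_x(\mu)=0$, then $x\in D$ and the weights $\lambda^j=r\mu_j$ are as required. Suppose that this never happens. By compactness there is $\delta>0$ such that, for every $x\in Q$, the map $u_x$ has no zero on $K(x,\delta)$, where

$$K(x,\varepsilon)=\{\mu\in K:\|\pi_x(\mu)\|<\varepsilon\}.$$

Choose $\eta>0$ so that $\|x-x'\|\leqslant\eta$ implies $\|\pi_x-\pi_{x'}\|<\delta/2$ on $K$.

Call $x$ *null* if $u_x\circ\beta:S^{n-1}\longrightarrow\mathbb R^n-\{0\}$ has degree zero for every continuous map $\beta:S^{n-1}\longrightarrow K(x,\delta)$. Every $x\in\partial Q$ is null, because $u_x$ takes its values in the convex set $x-D$, which does not contain $0$.

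Let $x$ be null, let $\|x-x'\|\leqslant\eta$, and let $\beta:S^{n-1}\longrightarrow K(x',\delta)$ be continuous. By Lemma 5 the pair $(K(x',\delta),K(x',\delta/2))$ is $(n-1)$–connected. So $\beta$ is homotopic in $K(x',\delta)$ to a map $\beta'$ with values in $K(x',\delta/2)$. This set lies in $K(z,\delta)$ for every $z$ on the segment $[x,x']$. Therefore

$$\deg(u_{x'}\circ\beta)=\deg(u_{x'}\circ\beta')=\deg(u_x\circ\beta')=0 ,$$

and $x'$ is null. It follows that every point of $Q$ is null.

Triangulate $Q$ with simplices of diameter at most $\eta$, and let $A$ be the $(n-1)$–skeleton. Lemma 6 gives a continuous map $\gamma:A\longrightarrow K$ with $\gamma(x)\in K(x,\delta/2)$. The field $v(x)=u_x(\gamma(x))$ has no zero on $A$.

Let $\sigma$ be an $n$–simplex. Then $\gamma(\partial\sigma)\subset K(z,\delta)$ for every $z\in\sigma$. Moving the subscript of $u$ linearly to a fixed $z_0\in\sigma$, we see that $v$ has on $\partial\sigma$ the same degree as $u_{z_0}\circ\gamma$. This degree is zero because $z_0$ is null. Hence $v$ extends to $Q$ without zeros.

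On $\partial Q$, however, $v(x)\in x-D$. So $v$ is homotopic there, without zeros, to $x\mapsto x-x_*$ for any $x_*\in D$, and it has degree one. This is a contradiction.

### Theorem 8

*Let $r\geqslant2$, and let the program (1) have $p\geqslant r(n+1)-1$ objectives. Assume one of the following conditions:*

*8.1. The set $D$ and the functions $f_i$ are convex.*

*8.2. For each weight $\lambda$ the function $\langle\lambda,f\rangle$ has a unique minimizer on $D$, and either $r$ or $r+1$ is a prime power, or $2r+1$ is prime.*

*Then some optimum of (1) is an aggregated minimum of rank $r$. Moreover, for each $\varepsilon>0$ there are disjoint weights $\lambda^1,\dots,\lambda^r$ such that (1) has a proper $(T,\mathbb R^r)$–optimum for*

$$T(y)=\Bigl(\langle\lambda^j,y\rangle+\varepsilon\sum_{i=1}^p y_i\Bigr)_{j=1}^r .$$

### Proof

We first find an aggregated minimum. Giving weight zero to the surplus objectives, we may suppose for this purpose that $p=r(n+1)-1$.

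Under 8.2 the minimizer $S(\lambda)$ is continuous, since its graph is closed and $D$ is compact. It has an $r$–fold coincidence, by Theorem 3 or, when $r$ is a prime power, by the equality $t(r,n)=(r-1)(n+1)+1$. The common image is an aggregated minimum.

Under 8.1 consider, for $k\in\mathbb N$, the Moreau envelopes

$$g_{i,k}(x)=\min_{z\in D}\Bigl(f_i(z)+\frac k2\|z-x\|^2\Bigr)\qquad(x\in\mathbb R^n).$$

As is well known, the minimizer $a_{i,k}(x)\in D$ is unique and continuous in $x$, and $g_{i,k}$ is convex and differentiable with gradient $k(x-a_{i,k}(x))$. Also $g_{i,k}\to f_i$ uniformly on $D$, since $f_i$ is uniformly continuous.

Theorem 7 gives $x_k\in D$ and disjoint weights $\lambda^{1,k},\dots,\lambda^{r,k}$ such that each convex function $\sum_i\lambda^{j,k}_ig_{i,k}$ has gradient zero at $x_k$. Thus $x_k$ minimizes all of them. Along a subsequence the points and the weights converge. The limit weights are disjoint, and the limit point is an aggregated minimum.

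In either case, fix the weights obtained. The common minimizers of the functions $\langle\lambda^j,f\rangle$ form a nonempty compact set. Let $x_0$ minimize $f_1+\dots+f_p$ on it. Any $x\in D$ with $f(x)\leqslant f(x_0)$ belongs to the same set, so $f(x)=f(x_0)$. Hence $x_0$ is an optimum.

For the last assertion, apply the first one to the objectives $f_i+\varepsilon(f_1+\dots+f_p)$, which inherit 8.1 or 8.2. The matrix of $T$ has strictly positive entries. Its rows are the images of the linearly independent vectors $\lambda^j$ under the invertible map $\lambda\mapsto\lambda+\varepsilon(\sum_i\lambda_i)(1,\dots,1)$. So $T$ is onto.

**Remark 9**

At least $(r-1)(n+1)+1$ objectives are needed in Theorem 8. To see this, let $D$ be an $n$–simplex and take $r-1$ copies of the squared distance to each vertex. The minimizer determines the total weight given to the copies of each vertex. Some vertex gets positive weight, so at most $r-1$ disjoint weights can share a minimizer. The bound of Theorem 8 therefore exceeds the best possible one by at most $n-1$, whatever $r$ is.

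Zero weights have to be allowed in Definition 1. If $D=[0,1]$, $f_1(x)=\dots=f_{p-1}(x)=x^2$ and $f_p(x)=(x-1)^2$, no aggregated minimum of rank $r\geqslant2$ uses $f_p$. This is why $\varepsilon$ appears in the last assertion of Theorem 8. The operator $T$ obtained there factors through the maximal operator of [2], Theorem 3.

We finish with several sets of points at once. Tverberg and Vrećica [15] conjectured the next statement with $(r_m-1)(n+1)+1$ points in $X_m$, and for $n=2$ they proved it with $3r_m$ points. Their conjecture holds when all the $r_m$ are powers of one prime $\ell$ and $\ell n$ is even ([9]; see also [19]). With $n$ more points in each set, no arithmetic condition is needed. The use of characteristic classes below follows [9], [19] and [20].

### Theorem 10

*Let $n\geqslant1$, $k\geqslant0$, and let $r_0,\dots,r_k$ be positive integers. For $m=0,\dots,k$, let $X_m\subset\mathbb R^{n+k}$ have $r_m(n+1)$ points. Then each $X_m$ can be partitioned into $r_m$ parts so that a single affine subspace of dimension $k$ meets the convex hulls of all the parts.*

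### Proof

Let $\xi$ be the tautological bundle over the Grassmannian of $n$–dimensional linear subspaces $L\subset\mathbb R^{n+k}$. Take $R$ greater than the norms of all the given points, and consider the disc bundle

$$M=\{(L,x):x\in L,\ \|x\|\leqslant R\}.$$

Let $\omega\in H^n(M,\partial M;\mathbb Z/2)$ be the Thom class. The orthogonal projections of $k$ linearly independent vectors define a section of the sum of $k$ copies of $\xi$ with exactly one zero, which is transversal. Hence $w_n(\xi)^k\neq0$, and the Thom isomorphism gives

$$\omega^{k+1}=w_n(\xi)^k\,\omega\neq0. \tag{10.1}$$

Fix $m$, and put $r=r_m$ and $p=r(n+1)$. For $z=(L,x)\in M$ define $\pi_z$ and $u_z$ by (7.1), with the $a_i(x)$ replaced by the orthogonal projections onto $L$ of the points of $X_m$. The maps $\pi_z$ are $N$–admissible with $N=(r-1)(n+1)$, and now $p-N-1=n$.

Let $Z_m$ be the compact set of those $z$ for which $\pi_z$ and $u_z$ have a common zero. It does not meet $\partial M$. If $(L,x)\in Z_m$, then $x+L^\perp$ meets the convex hulls of $r_m$ disjoint subsets of $X_m$, and the unused points can be distributed arbitrarily among them. So it suffices to prove that $Z_0\cap\dots\cap Z_k\neq\emptyset$.

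We claim that $\omega$ restricts to zero on $(M-Z_m,\partial M)$. Since the coefficients form a field, it is enough to show that $\varphi^*\omega=0$ for every continuous map

$$\varphi:(A,A_0)\longrightarrow(M-Z_m,\partial M)$$

from a finite simplicial pair of dimension at most $n$. Write $\varphi(a)=(L_a,x_a)$. By compactness there is $\delta>0$ such that $\|\pi_{\varphi(a)}(\mu)\|<\delta$ implies $u_{\varphi(a)}(\mu)\neq0$. Lemma 6 then gives a continuous map $\gamma:A\longrightarrow K$ for which $v(a)=u_{\varphi(a)}(\gamma(a))\in L_a$ never vanishes.

We have $\|v(a)-x_a\|<R$ for every $a$. So for $a\in A_0$ the segment from $x_a$ to $v(a)$ avoids $0$. Thus $\varphi$ can be deformed in the total space of $\xi$ to a map that misses the zero section, while $A_0$ stays off the zero section throughout. This gives $\varphi^*\omega=0$, as claimed.

By the exact sequence of the triple $(M,M-Z_m,\partial M)$, the class $\omega$ comes from $H^n(M,M-Z_m;\mathbb Z/2)$ for each $m$. If the sets $Z_m$ had no common point, the open sets $M-Z_m$ would cover $M$. Then $\omega^{k+1}$ would come from $H^{n(k+1)}(M,M;\mathbb Z/2)=0$, contrary to (10.1).

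## REFERENCES

[1] AVVAKUMOV, S., R. KARASEV AND A. SKOPENKOV: Stronger counterexamples to the topological Tverberg conjecture. arXiv:1908.08731.

[2] BALBÁS, A., P. JIMÉNEZ GUERRA AND C. NÚÑEZ: Strongly proper optimums and maximal optimization in multiobjective programming. Revista de la Real Academia de Ciencias Exactas, Físicas y Naturales de Madrid, 1992.

[3] BÁRÁNY, I.: A generalization of Carathéodory's theorem. Discrete Mathematics, 40 (1982), 141–152.

[4] BÁRÁNY, I. AND S. ONN: Colourful linear programming and its relatives. Mathematics of Operations Research, 22 (1997), 550–567.

[5] BÁRÁNY, I., S. B. SHLOSMAN AND A. SZŰCS: On a topological generalization of a theorem of Tverberg. Journal of the London Mathematical Society, 23 (1981), 158–164.

[6] BIRCH, B. J.: On 3N points in a plane. Proceedings of the Cambridge Philosophical Society, 55 (1959), 289–293.

[7] BLAGOJEVIĆ, P. V. M., F. FRICK AND G. M. ZIEGLER: Barycenters of polytope skeleta and counterexamples to the topological Tverberg conjecture, via constraints. Journal of the European Mathematical Society, 21 (2019), 2107–2116.

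[8] FRICK, F. AND P. SOBERÓN: The topological Tverberg problem beyond prime powers. arXiv:2005.05251, version of May 2020.

[9] KARASEV, R. N.: Tverberg's transversal conjecture and analogues of nonembeddability theorems for transversals. Discrete and Computational Geometry, 38 (2007), 513–525.

[10] MABILLARD, I. AND U. WAGNER: Eliminating higher-multiplicity intersections, I. A Whitney trick for Tverberg-type problems. arXiv:1508.02349.

[11] MATOUŠEK, J.: Using the Borsuk–Ulam theorem. Springer Verlag, Berlin, 2003.

[12] ÖZAYDIN, M.: Equivariant maps for the symmetric group. Preprint, University of Wisconsin–Madison, 1987.

[13] SARKARIA, K. S.: Tverberg's theorem via number fields. Israel Journal of Mathematics, 79 (1992), 317–320.

[14] TVERBERG, H.: A generalization of Radon's theorem. Journal of the London Mathematical Society, 41 (1966), 123–128.

[15] TVERBERG, H. AND S. VREĆICA: On generalizations of Radon's theorem and the ham sandwich theorem. European Journal of Combinatorics, 14 (1993), 259–264.

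[16] VOLOVIKOV, A. YU.: On a topological generalization of the Tverberg theorem. Mathematical Notes, 59 (1996), 324–326.

[17] VUČIĆ, A. AND R. T. ŽIVALJEVIĆ: Note on a conjecture of Sierksma. Discrete and Computational Geometry, 9 (1993), 339–349.

[18] WDOWINSKI, R.: Hall's theorem for reconfigurations and higher dimensional topological connectedness. arXiv:2511.04863.

[19] ŽIVALJEVIĆ, R. T.: The Tverberg–Vrećica problem and the combinatorial geometry on vector bundles. Israel Journal of Mathematics, 111 (1999), 53–76.

[20] ŽIVALJEVIĆ, R. T. AND S. VREĆICA: An extension of the ham sandwich theorem. Bulletin of the London Mathematical Society, 22 (1990), 183–186.

[21] ZOWE, J.: A duality theorem for a convex programming problem in order complete vector lattices. Journal of Mathematical Analysis and Applications, 50 (1975), 273–287.
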